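```latex
\documentclass[paper,a4paper]{IEEEtran}

\usepackage{amsthm}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\dpol}{d_{\mathrm{pol}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\sloppy

\title{On Recovering a Channel from the Limit of Its Polarization Process}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Let $W$ be a symmetric channel whose inputs form a finite Abelian group $G$. Along almost every sequence of signs, Ar{\i}kan's polarization process converges to one of finitely many deterministic channels. We prove that this limit, seen as a function of the signs, determines $W$ in two settings. If $|G|=2$, it determines $W$ up to equivalence among all symmetric channels, and the distance between limits metrizes the noisiness/weak-$\ast$ topology on these channels. For arbitrary $G$, it determines $W$ up to equivalence and an automorphism of $G$ within the class of symmetric discrete memoryless channels with positive transition probabilities, provided that $W$ satisfies an explicit nondegeneracy condition. This condition is generic, and it is not needed when $|G|$ is prime. In both settings, it follows that no sequence of polar codes achieves the capacity of two essentially different channels under successive cancellation decoding. The nonbinary proof relies on Laurent's theorem on exponential Diophantine equations.
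\end{abstract}

\section{Introduction}

Polar codes \cite{Arikan} are built by repeatedly applying two transformations, $W\mapsto W^-$ and $W\mapsto W^+$, to a channel $W$. Almost all the resulting synthetic channels become extreme, and the code is specified by recording which of them tend to which extreme. For inputs in a group of prime order, the extremes are the perfect and the useless channel \cite{SasogluTelAri}. For other finite Abelian groups there are intermediate levels \cite{ParkBarg,SahebiPradhan,NasserTelatar}. Nasser \cite{NasserConv} expressed these facts as a convergence theorem: almost surely, the polarization process tends in the noisiness/weak-$\ast$ topology to the projection of the input group $G$ onto a quotient $G/H$.

Along a single sequence of signs, the process therefore forgets everything about $W$ except a subgroup. In this paper, we ask how much of $W$ is retained by the whole map from sign sequences to subgroups. This map is the polar code of $W$ at infinite blocklength, so the question is whether two different channels can have the same polar code.

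Ar{\i}kan already pointed out that polar codes are channel-specific \cite{Arikan}. Hassani, Korada and Urbanke \cite{HKU} gave converging bounds on the largest rate at which one polar code can serve two binary-input channels under successive cancellation (SC) decoding. They showed that this rate is below capacity for an erasure channel and a binary symmetric channel of capacity one half. A sufficient condition for one polar code to be contained in another was given in \cite{SutterRenes}, and criteria that can be tested on a given pair of channels were developed in \cite{RSH}. Universality can be obtained by modifying the construction \cite{HassaniUrbanke,SasogluWang}. To our knowledge, the pairs of channels for which the original construction loses no rate had not been determined, even for binary inputs.

We prove that only the trivial pairs exist, in the following cases. Since the limit does not change when a channel is symmetrized, we state the results for symmetric channels.
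\begin{itemize}
\item Two binary-input symmetric channels, with arbitrary output alphabets, have the same limit only if they are equivalent. It suffices that the limits agree on the sign sequences with one given prefix (Theorem \ref{theBinary}). On these channels, the noisiness/weak-$\ast$ topology is exactly the topology of convergence of polar codes (Corollary \ref{corTopology}).
\item Over any finite Abelian group, let $W$ and $V$ be symmetric discrete memoryless channels (DMCs) with positive transition probabilities, and let $W$ be nondegenerate in the sense of Definition \ref{defNondeg}. Then the limiting subgroups of $W$ and $V$ almost surely have the same order if and only if the channels are equivalent up to an automorphism of the group (Theorem \ref{theMain}). For groups of prime order, nondegeneracy is not needed (Corollary \ref{corPrime}).
\end{itemize}
In these cases, every nontrivial pair of channels of equal capacity suffers a rate loss (Corollary \ref{corCoding}).

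The binary case has a short proof, based on the classical expansion of capacity in moments (see, e.g., \cite{RU}). Most of the paper concerns larger groups, where two obstacles appear. First, the minus transformation reveals the moments of the Blackwell measure only as an unlabeled list, with signed multiplicities that may cancel. Second, it discards Fourier phases, as in the problem of homometric sets \cite{RosenblattSeymour}. We overcome both with a theorem of Laurent \cite{Laurent}. Our use of Blackwell measures follows \cite{NasserConv} and \cite{GoelaRaginsky}.

Section \ref{secPrelim} contains the preliminaries, and Section \ref{secLimit} relates the limit of the process to coding. We treat binary inputs in Section \ref{secBinary} and general Abelian groups in Section \ref{secGroups}. Section \ref{secDiscussion} gives examples which show that some hypotheses are necessary.

\section{Preliminaries}
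\label{secPrelim}

Throughout, $(G,+)$ is an Abelian group of finite order $q\geq2$, and every channel has input alphabet $G$. Logarithms are natural, and $\N=\{0,1,2,\ldots\}$.

\subsection{Blackwell Measures}

We write $\Delta_G$ for the set of probability distributions on $G$, and $H(p)$ for the entropy of $p\in\Delta_G$. For a character $\chi$ of $G$, let $\hat p(\chi)=\sum_x p(x)\chi(x)$.

The \emph{Blackwell measure} $\MP_W$ of a channel $W$ is the law of the posterior distribution of a uniform input. The symmetric capacity is
$$I(W)=\int_{\Delta_G}\big(\log q-H(p)\big)\,d\MP_W(p).$$
Two DMCs are \emph{equivalent} (each is degraded from the other) exactly when they have the same Blackwell measure \cite{Torgersen}. For general output alphabets, we take the latter property as the definition. We denote equivalence by $W\equiv V$. The finitely many points in the support of the Blackwell measure of a DMC are called its \emph{atoms}.

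The set of all Blackwell measures is compact in the weak-$\ast$ topology. This topology is induced by the \emph{noisiness metric} $d^{(o)}_{G,\ast}$ \cite{NasserTop}, which is the largest difference between the optimal probabilities of guessing, from the outputs of the two channels, a random variable correlated with the input.

\subsection{Symmetric, Positive and Nondegenerate Channels}

The \emph{translates} of a function $p$ on $G$ are the functions $x\mapsto p(x+u)$, $u\in G$. A channel is \emph{symmetric} if its Blackwell measure is invariant under translations. For $q=2$, this is the usual notion up to equivalence. The \emph{symmetrization} of $W$ is the symmetric channel $\overline W(y,u|x)=\frac1qW(y|x+u)$. For $\phi\in\Aut(G)$, let $W_\phi(y|x)=W(y|\phi(x))$.

A DMC is \emph{positive} if all its transition probabilities are positive. Such channels are conveniently described in logarithmic coordinates. Let
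$$E=\Big\{\ell\in\R^G:\sum_x\ell(x)=0\Big\},\qquad p_\ell(x)=\frac{e^{\ell(x)}}{\sum_{x'}e^{\ell(x')}}.$$
If $W$ is positive, we can write $W(y|x)=g_ye^{\ell_y(x)}$ with unique $g_y>0$ and $\ell_y\in E$. Define the measure $\mu_W=\sum_yg_y\delta_{\ell_y}$ on $E$. Then
\begin{equation}
\label{eqMu}
\MP_W(\{p_\ell\})=\mu_W(\{\ell\})\cdot\frac1q\sum_xe^{\ell(x)},
\end{equation}
so $\mu_W$ and $\MP_W$ determine each other.

\begin{definition}
\label{defNondeg}
A positive symmetric DMC $W$ is \emph{nondegenerate} if no nonzero $v\in E\cap\Z^G$ is orthogonal to $\supp(\mu_W)$. In other words, no such $v$ satisfies $\prod_xW(y|x)^{v(x)}=1$ for all $y$.
\end{definition}

Suppose that $W$ is a positive DMC, and that for every nontrivial character $\chi$ there is an output $y$ with $\sum_x\chi(x)\log W(y|x)\neq0$. Then the translates of the $\ell_y$ span $E$, so $\overline W$ is nondegenerate. This applies to Lebesgue-almost every DMC with a given output alphabet of size at least two.

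\begin{lemma}
\label{lemPrime}
If $q$ is prime, every positive symmetric DMC $W$ with $I(W)>0$ is nondegenerate.
\end{lemma}
\begin{proof}
Suppose that a nonzero $v\in E\cap\Z^G$ is orthogonal to $\supp(\mu_W)$. By symmetry, so are its translates. Since $1+z+\cdots+z^{q-1}$ is irreducible over $\mathbb{Q}$ and $v$ is not constant, $\sum_xv(x)\chi(x)\neq0$ for every nontrivial $\chi$. Hence the translates of $v$ span $E$. This gives $\supp(\mu_W)=\{0\}$, and so $I(W)=0$.
\end{proof}

\subsection{Exponential Sums}

Let $\Gamma$ be a finitely generated Abelian group. An \emph{exponential sum} on $\Gamma$ is a finite complex linear combination of homomorphisms $\Gamma\to\mathbb{C}^\times$. We will often use the fact that distinct homomorphisms are linearly independent.

\begin{proposition}[Laurent \cite{Laurent}]
\label{propLaurent}
The zero set of an exponential sum on $\Gamma$ is a finite union of cosets of subgroups of $\Gamma$.
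\end{proposition}

This theorem is usually stated for the intersection of a subvariety of $(\mathbb{C}^\times)^k$ with a finitely generated subgroup. The above form follows by taking the subvariety to be a hyperplane and pulling back to $\Gamma$. The same conclusion holds for the common zeros of finitely many exponential sums, because a nonempty intersection of cosets is a coset.

\section{The Limit of the Polarization Process}
\label{secLimit}

\subsection{The Polarization Process}

Ar{\i}kan's transformations are
\begin{align*}
W^-(y_1,y_2|u_1)&=\frac1q\sum_{u_2}W(y_1|u_1+u_2)W(y_2|u_2),\\
W^+(y_1,y_2,u_1|u_2)&=\frac1qW(y_1|u_1+u_2)W(y_2|u_2).
\end{align*}
For a finite word $s$ in $\{-,+\}$, the channel $W^s$ is obtained by applying the signs of $s$ from left to right. We write $-^n$ and $+^n$ for the constant words of length $n$. The following facts are immediate from the definitions.
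\begin{itemize}
\item $\MP_{W^-}$ is the law of the distribution whose Fourier coefficients are $\hat p(\chi)\overline{\hat p'(\chi)}$, where $p$ and $p'$ are independent with law $\MP_W$.
\item If $W$ is symmetric, then so are $W^-$ and $W^+$. Moreover, $W^+$ is then equivalent to two independent uses of $W$ with the same input. For a positive symmetric DMC, this gives
\begin{equation}
\label{eqPlus}
\mu_{W^{+^m}}=\mu_W^{\ast K},\qquad K=2^m,
\end{equation}
where $\ast$ is the convolution of measures on $E$.
\item $I(\overline W^s)=I((W_\phi)^s)=I(W^s)$ for all $s$ and $\phi$. Indeed, the polar transform is a group homomorphism which commutes with $\phi$, and a translation known to the receiver does not affect mutual information.
\end{itemize}

Let $B_1,B_2,\ldots$ be independent uniform signs, and let $W_n=W^{(B_1,\ldots,B_n)}$. We use the same signs for all channels. The process $I(W_n)$ is a bounded martingale, and we denote its limit by $I_\infty(W)$. By \cite{NasserConv}, $W_n$ converges almost surely to the channel $x\mapsto x+H$ for a random subgroup $H=H_\infty(W)$, so
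$$I_\infty(W)=\log|G/H_\infty(W)|.$$
If $G$ is cyclic, $I_\infty(W)$ and $H_\infty(W)$ determine each other.

\subsection{The Polarization Distance}

\begin{definition}
The \emph{polarization distance} between $W$ and $V$ is
$$\dpol(W,V)=\mathbb{E}\,|I_\infty(W)-I_\infty(V)|.$$
\end{definition}

Since $I(W_n)=\mathbb{E}[I_\infty(W)|B_1,\ldots,B_n]$, we have
\begin{equation}
\label{eqFinite}
|I(W^s)-I(V^s)|\leq2^n\dpol(W,V),\qquad s\in\{-,+\}^n.
\end{equation}
Hence $\dpol(W,V)=0$ if and only if $I(W^s)=I(V^s)$ for every $s$.

This distance measures a rate loss. A \emph{polar code} of length $2^n$ carries, for each $s\in\{-,+\}^n$, a uniform message $M_s$ with $k_s\leq q$ values. The input of $W^s$ is $U_s=\tau_s(M_s)$, where $\tau_s$ is a random map known to the receiver which makes $U_s$ uniform on $G$. All the messages and maps are independent. The case $k_s=1$ is a frozen symbol, and the rate is $2^{-n}\sum_s\log k_s$. An \emph{SC decoder} estimates the messages in the usual order. To estimate $M_s$, it uses only the channel output, the previously decoded inputs and $\tau_s$. The decoder may depend on the channel.

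The next proposition is the upper bound of \cite{HKU}, written for groups.

\begin{proposition}
\label{propCoding}
If a sequence of polar codes with lengths tending to infinity has vanishing SC block error probability on both $W$ and $V$, then the limit superior of its rates is at most
$$\tfrac12\big(I(W)+I(V)-\dpol(W,V)\big).$$
\end{proposition}
\begin{proof}
If the decoder errs on $M_s$ when given the correct previous inputs, then a block error occurs. Fano's inequality and data processing therefore give $\log k_s\leq\min\{I(W^s),I(V^s)\}+o(1)$, uniformly in $s$. Thus the rate is at most $\mathbb{E}\min\{I(W_n),I(V_n)\}+o(1)$. This converges to $\mathbb{E}\min\{I_\infty(W),I_\infty(V)\}$, which is the stated quantity.
\end{proof}

\section{Rigidity for Binary Inputs}
\label{secBinary}

In this section $G=\Z_2$, and output alphabets are arbitrary. For $k\geq1$, let
$$m_k(W)=\int(p(0)-p(1))^{2k}\,d\MP_W(p).$$
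These moments determine the law of $|p(0)-p(1)|$, so they determine a symmetric channel up to equivalence. They are nonincreasing in $k$, and $m_k(W^-)=m_k(W)^2$.

\begin{lemma}
\label{lemBinaryMoments}
Let $c_k=\frac1{2k(2k-1)}$. For every $k\geq1$,
$$m_k(W)=\lim_{n\to\infty}\Big(I(W^{-^n})-\sum_{j<k}c_j\,m_j(W)^{2^n}\Big)^{2^{-n}}.$$
\end{lemma}
\begin{proof}
For every $p\in\Delta_G$ we have $\log2-H(p)=\sum_jc_j(p(0)-p(1))^{2j}$, and $\sum_jc_j=\log2$. Hence $I(W^{-^n})=\sum_jc_jm_j(W)^{2^n}$. The quantity in parentheses therefore lies between $c_km_k(W)^{2^n}$ and $m_k(W)^{2^n}\log2$.
\end{proof}

\begin{lemma}
\label{lemInjective}
Let $W$ and $V$ be symmetric. If $W^-\equiv V^-$ or $W^+\equiv V^+$, then $W\equiv V$.
\end{lemma}
\begin{proof}
The first case follows from $m_k(W^-)=m_k(W)^2$. For the second, let
$$T_W(t)=2\int p(0)^tp(1)^{1-t}\,d\MP_W(p),\qquad0<t<1.$$
This function is nonnegative and multiplicative under independent uses of channels, so $T_{W^+}=T_W^2$. It follows that $T_W=T_V$. By uniqueness of the two-sided Laplace transform in the variable $\log(p(0)/p(1))$, the two Blackwell measures agree on the interior of $\Delta_G$. By symmetry, each of them splits its remaining mass equally between the two endpoints.
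\end{proof}

\begin{theorem}
\label{theBinary}
Let $W$ and $V$ be binary-input symmetric channels, and let $s\in\{-,+\}^n$ with $n\geq0$. If $H_\infty(W)=H_\infty(V)$ almost surely on the event $\{(B_1,\ldots,B_n)=s\}$, then $W\equiv V$.
\end{theorem}
\begin{proof}
The hypothesis says that $\dpol(W^s,V^s)=0$. By \eqref{eqFinite}, Lemma \ref{lemBinaryMoments} and induction on $k$, we get $m_k(W^s)=m_k(V^s)$ for all $k$. Thus $W^s\equiv V^s$, and Lemma \ref{lemInjective} removes the signs of $s$ one at a time.
\end{proof}

\begin{corollary}
\label{corTopology}
On the equivalence classes of binary-input symmetric channels, $\dpol$ is a metric, and it induces the noisiness/weak-$\ast$ topology.
\end{corollary}
\begin{proof}
It is a metric by Theorem \ref{theBinary}. Since $I_\infty(W)\in\{0,\log2\}$, the quantity $e_n(W)=\mathbb{E}|I_\infty(W)-I(W_n)|$ satisfies
$$e_n(W)=2\,\mathbb{E}\Big[I(W_n)\Big(1-\frac{I(W_n)}{\log2}\Big)\Big].$$
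Each map $W\mapsto I(W^s)$ is weak-$\ast$ continuous \cite{NasserCont}, so $e_n$ is continuous. We also have
$$\dpol(V,W)\leq e_n(V)+\mathbb{E}|I(V_n)-I(W_n)|+e_n(W).$$
As $V\to W$ in the weak-$\ast$ topology, the right side tends to $2e_n(W)$, which is arbitrarily small for large $n$. So the identity map from the weak-$\ast$ topology to the topology of $\dpol$ is continuous. The symmetric Blackwell measures form a weak-$\ast$ compact set, hence this map is a homeomorphism.
\end{proof}

\section{Rigidity for Abelian Groups}
\label{secGroups}

In the first two subsections we assume that $q\geq3$. Let $\cC$ be the set of nontrivial characters of $G$, and let $r=|\cC|=q-1\geq2$. A distribution $p$ is \emph{regular} if $\hat p(\chi)\neq0$ for all $\chi\in\cC$. We write $p\sim p'$ if the vectors $(|\hat p(\chi)|)_{\chi\in\cC}$ and $(|\hat p'(\chi)|)_{\chi\in\cC}$ are permutations of each other.

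We first show that, under an independence condition, the minus transformation reveals the mass of each $\sim$-class of regular distributions. We then apply this to the channels $W^{+^m}$ in order to recover the phases.

\subsection{Recovering the Fourier Moduli}

For $\alpha\in\Z^\cC$, let $|\alpha|=\sum_\chi\alpha_\chi$ and $\hat p^{\,\alpha}=\prod_\chi\hat p(\chi)^{\alpha_\chi}$, whenever the product is defined. We use the convention $0^0=1$. Let
$$\Lambda=\Big\{\alpha\in\Z^\cC:\prod_\chi\chi^{\alpha_\chi}=1\Big\},\qquad\Lambda_+=(\Lambda\cap\N^\cC)\setminus\{0\}.$$
Every $\alpha\in\Lambda_+$ has $|\alpha|\geq2$. For $\alpha\in\N^\cC$ with $|\alpha|\geq2$, define
$$c(\alpha)=(-1)^{|\alpha|}\frac{(|\alpha|-2)!}{\prod_\chi\alpha_\chi!},\qquad f_W(\alpha)=\Big|\int\hat p^{\,\alpha}\,d\MP_W(p)\Big|^2.$$
The numbers $c(\alpha)$ are Taylor coefficients: if $u=\sum_\chi z_\chi$ and $\sum_\chi|z_\chi|<1$, then
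\begin{equation}
\label{eqTaylor}
(1+u)\log(1+u)=u+\sum_{|\alpha|\geq2}c(\alpha)z^\alpha,
\end{equation}
and the series converges absolutely.

\begin{lemma}
\label{lemLevels}
Let $W$ and $V$ be positive DMCs with $I(W^{-^n})=I(V^{-^n})$ for all $n$. For every $\lambda>0$,
\begin{equation}
\label{eqLevels}
\sum_{\beta\in\Lambda_+:\,f_W(\beta)=\lambda}c(\beta)=\sum_{\beta\in\Lambda_+:\,f_V(\beta)=\lambda}c(\beta),
\end{equation}
and both sums are finite.
\end{lemma}
\begin{proof}
Apply \eqref{eqTaylor} with $z_\chi=\hat p(\chi)\overline{\chi(x)}$, so that $1+u=qp(x)$, and average over $x\in G$. We obtain
$$\log q-H(p)=\sum_{\beta\in\Lambda_+}c(\beta)\hat p^{\,\beta}\qquad\text{if }\sum_{\chi\in\cC}|\hat p(\chi)|<1.$$
By positivity, there is $\rho<1$ such that $|\hat p(\chi)|\leq\rho$ for all $\chi\in\cC$ and all atoms of $W$ and $V$. The atoms of $W^{-^n}$ then satisfy $|\hat p(\chi)|\leq\rho^{2^n}$. Hence, for all large $n$,
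$$I(W^{-^{n+1}})=\sum_{\beta\in\Lambda_+}c(\beta)f_W(\beta)^{2^n},$$
with absolute convergence. The same holds for $V$.

Since $f_W(\beta)$ and $f_V(\beta)$ are at most $\rho^{2|\beta|}$, only finitely many of them exceed any given positive number. If \eqref{eqLevels} fails, let $\lambda$ be the largest value for which it fails. By dominated convergence, $\lambda^{-2^n}\big(I(W^{-^{n+1}})-I(V^{-^{n+1}})\big)$ tends to the difference between the two sides of \eqref{eqLevels}. This is a contradiction.
\end{proof}

We will use the weights $c(\beta)$ to identify the indices $\beta$. For $y\in\R^\cC$ with positive coordinates, let $|y|=\sum_\chi y_\chi$ and
$$\Phi(y)=|y|\log|y|-\sum_\chi y_\chi\log y_\chi.$$
If $y$ is also an integer vector, Stirling's formula gives $\frac1n\log|c(ny)|\to\Phi(y)$. Note also that $c$ is invariant under permutations of the coordinates, and that $c(\alpha+e)/c(\alpha)$ is a rational function of $\alpha$ for each fixed $e\in\Z^\cC$.

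\begin{lemma}
\label{lemPhi}
Let $T$ be an invertible real matrix. Suppose that $\Phi(Ty)=\Phi(y)$ on a nonempty open set on which $y$ and $Ty$ have positive coordinates. Then $T$ is a permutation matrix.
\end{lemma}
\begin{proof}
Let $\theta_1,\ldots,\theta_r$ be the coordinate forms, and let $\theta_0=-\theta_1-\cdots-\theta_r$. These forms are pairwise nonproportional because $r\geq2$, and $\Phi=-\sum_{i=0}^r\theta_i\log|\theta_i|$. Differentiating twice in a direction $v$ gives
$$\sum_{i=0}^r\frac{\theta_i(Tv)^2}{\theta_i(Ty)}=\sum_{i=0}^r\frac{\theta_i(v)^2}{\theta_i(y)}.$$
This is an identity of rational functions. Comparing the poles shows that $\theta_i\circ T=t_i\theta_{\sigma(i)}$ for a permutation $\sigma$ of $\{0,\ldots,r\}$ and scalars $t_i$. Comparing the coefficients of $1/\theta_{\sigma(i)}(y)$ then gives $t_i=1$. On the given open set, $\theta_0$ and $\theta_0\circ T$ are the only negative forms, so $\sigma(0)=0$.
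\end{proof}

\begin{lemma}
\label{lemShifts}
Let $(\epsilon_e)_{e\in\Z^\cC}$ be a finitely supported family of real numbers. If $\sum_e\epsilon_ec(\alpha+e)=0$ whenever all coordinates of $\alpha$ are large, then every $\epsilon_e$ is zero.
\end{lemma}
\begin{proof}
After translating $\alpha$ and relabeling, the relation reads $\sum_e\epsilon_ec(\alpha-e)=0$, where $e\in\N^\cC$ and $|e|\leq D$ for some $D$. Set $c=0$ outside $\N^\cC$. For $\alpha\in\N^\cC$ with $|\alpha|\geq D+2$, the quantity
$$(-1)^{|\alpha|}\frac{\prod_\chi\alpha_\chi!}{(|\alpha|-D-2)!}\,c(\alpha-e)$$
is equal to
$$(-1)^{|e|}\frac{(|\alpha|-|e|-2)!}{(|\alpha|-D-2)!}\prod_\chi\prod_{j=0}^{e_\chi-1}(\alpha_\chi-j),$$
which is a polynomial in $\alpha$. So the relation extends to all these $\alpha$. By \eqref{eqTaylor}, the power series $\big(\sum_e\epsilon_ez^e\big)(1+u)\log(1+u)$ is then a polynomial. Since $\log(1+u)$ is not a rational function, $\sum_e\epsilon_ez^e=0$.
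\end{proof}

We say that a DMC is \emph{free} if there is no nonzero $\gamma\in\Z^\cC$ for which $\hat p^{\,\gamma}$ takes the same value at all its regular atoms. In particular, a free DMC has regular atoms.

For a DMC $U$ and a nonempty set $J\subset\cC$, let $\Lambda_J$ be the set of elements of $\Lambda$ that vanish outside $J$. Define an exponential sum on $\Lambda_J$ by
$$F_{U,J}(\beta)=\sum_{p,p'}\MP_U(\{p\})\MP_U(\{p'\})\,\hat p^{\,\beta}\,\overline{(\hat p')^{\beta}},$$
where $p$ and $p'$ range over the atoms whose Fourier coefficients do not vanish on $J$. If $\beta\in\Lambda_+$ has support exactly $J$, then $F_{U,J}(\beta)=f_U(\beta)$. We write $F_U=F_{U,\cC}$.

The next lemma shows that, generically, all coincidences between moments come from finitely many affine maps.

\begin{lemma}
\label{lemBranches}
Let $W$ and $V$ be DMCs, with $W$ free. There exist a subgroup $\Lambda_1\subset\Lambda$ of finite index, a finite union $\mathcal{E}$ of affine hyperplanes of $\R^\cC$, and finite sets $\mathcal{B}_W$, $\mathcal{B}_V$ of pairs $(A,b)$, where $A$ is an invertible matrix with $A\Lambda_1\subset\Lambda$ and $b\in\Lambda$, such that $(\mathrm{Id},0)\in\mathcal{B}_W$ and the following hold for $U\in\{W,V\}$:
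\begin{enumerate}
\item[(i)] $F_U(A\alpha+b)=F_W(\alpha)$ for all $(A,b)\in\mathcal{B}_U$ and $\alpha\in\Lambda_1$.
\item[(ii)] If $\alpha\in\Lambda_1\setminus\mathcal{E}$, the solutions $\beta\in\Lambda_+$ of $f_U(\beta)=F_W(\alpha)$ are exactly those vectors $A\alpha+b$, $(A,b)\in\mathcal{B}_U$, whose coordinates are all positive.
\end{enumerate}
\end{lemma}
\begin{proof}
The Fourier coefficients of the regular atoms of $W$ generate a finitely generated subgroup of $\mathbb{C}^\times$ which is closed under conjugation. Let $m_0$ be a common multiple of $q$ and of the order of its torsion subgroup, and let $\Lambda_0=m_0\Z^\cC\subset\Lambda$. After merging equal terms, we have $F_W=\sum_\psi w_\psi\psi$ on $\Lambda_0$, where $w_\psi>0$ and the homomorphisms $\psi$ are distinct. They take values in one torsion-free group, so they remain distinct on every subgroup of finite index.

We claim that if $\gamma\in\Lambda_0$ and $F_W(\alpha+\gamma)=F_W(\alpha)$ for all $\alpha$ in a coset of a finite-index subgroup of $\Lambda_0$, then $\gamma=0$. Indeed, linear independence gives $\psi(\gamma)=1$ for every $\psi$. This means that $\hat p^{\,\gamma}\overline{(\hat p')^{\gamma}}=1$ for all regular atoms $p$ and $p'$. So $\hat p^{\,\gamma}$ does not depend on $p$, and the claim follows from freeness.

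For each $U$ and $J$, Proposition \ref{propLaurent} shows that
$$\{(\alpha,\beta)\in\Lambda_0\times\Lambda_J:\;F_W(\alpha)=F_{U,J}(\beta)\}$$
is a finite union of cosets $(\alpha_0,\beta_0)+L$. For $U=W$ and $J=\cC$, we include the diagonal among these cosets. If the first projection of $L$ has rank less than $r$, then the first projection of the coset lies in an affine hyperplane. Let $\mathcal{E}$ be the union of these hyperplanes.

Now consider a coset for which the first projection of $L$ has rank $r$. If $(\gamma,0)\in L$, then $F_W(\alpha+\gamma)=F_W(\alpha)$ on the first projection of the coset, so $\gamma=0$ by the claim. Hence the second projection is injective on $L$, and
$$r\leq\operatorname{rank}L\leq|J|\leq r.$$
Thus $J=\cC$, both projections are injective on $L$, and the coset is contained in the graph of an invertible affine map $\alpha\mapsto A\alpha+b$.

Let $\Lambda_1$ be the intersection of the first projections of all the subgroups $L$ of this second kind. The first projection of each corresponding coset either contains $\Lambda_1$ or is disjoint from it. Let $\mathcal{B}_U$ be the set of pairs $(A,b)$ that come from the cosets for $U$ whose first projection contains $\Lambda_1$. Then (i) holds by construction.

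Let $\alpha\in\Lambda_1\setminus\mathcal{E}$. If $\beta\in\Lambda_+$ has support $J$ and $f_U(\beta)=F_W(\alpha)$, then $(\alpha,\beta)$ belongs to a coset of the second kind. Hence $J=\cC$ and $\beta=A\alpha+b$ for some $(A,b)\in\mathcal{B}_U$. The converse inclusion in (ii) follows from (i).
\end{proof}

\begin{proposition}
\label{propModuli}
Let $W$ and $V$ be positive DMCs, with $W$ free. If $I(W^{-^n})=I(V^{-^n})$ for all $n$, then for every regular $p_0\in\Delta_G$,
$$\MP_W(\{p:p\sim p_0\})=\MP_V(\{p:p\sim p_0\}).$$
\end{proposition}
\begin{proof}
We use the objects given by Lemma \ref{lemBranches}. Choose a nonempty open convex cone $\Omega$ in the positive orthant such that, for every pair $(A,b)$, each coordinate of $Aa$ has a constant nonzero sign for $a\in\Omega$. Remove from $\mathcal{B}_W$ and $\mathcal{B}_V$ the pairs for which one of these signs is negative. The pair $(\mathrm{Id},0)$ remains.

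Put two of the remaining matrices in the same \emph{class} if they differ by a permutation of the rows. If $A$ and $A'$ are in different classes, Lemma \ref{lemPhi} shows that $a\mapsto\Phi(Aa)-\Phi(A'a)$ is a nonzero analytic function on $\Omega$. This function is homogeneous. We can therefore replace $\Omega$ by a smaller nonempty open cone, so that for every $a\in\Omega$:
\begin{itemize}
\item $\Phi(Aa)\neq\Phi(A'a)$ if $A$ and $A'$ are in different classes;
\item $Aa\neq A'a$ if $A\neq A'$;
\item $a$ is not parallel to any of the hyperplanes in $\mathcal{E}$.
\end{itemize}

Fix $a\in\Omega\cap\Lambda_1$. The sequence $n\mapsto F_W(na)$ is nonnegative. It is a combination, with positive weights, of geometric sequences with nonzero ratios, so it is positive for infinitely many $n$. For large $n$, we have $na\notin\mathcal{E}$, and distinct pairs $(A,b)$ give distinct vectors $nAa+b$. Applying \eqref{eqLevels} with $\lambda=F_W(na)$ and using Lemma \ref{lemBranches}(ii), we get
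\begin{equation}
\label{eqBranches}
\sum_{(A,b)\in\mathcal{B}_W}c(nAa+b)-\sum_{(A,b)\in\mathcal{B}_V}c(nAa+b)=0
\end{equation}
for infinitely many $n$.

If $P$ is a permutation matrix, then $c(nPAa+b)=c(nAa+P^{-1}b)$. So the total contribution of the class of $A$ to \eqref{eqBranches} is $c(nAa)$ times a rational function of $n$. Different classes have different exponential growth rates $\Phi(Aa)$. Hence all these rational functions vanish identically, since otherwise the fastest growing nonzero contribution would dominate \eqref{eqBranches}.

Now consider the class of $\mathrm{Id}$. For $e\in\Z^\cC$, let $\epsilon_e$ be the number of pairs $(P,b)\in\mathcal{B}_W$ with $P$ a permutation matrix and $P^{-1}b=e$, minus the corresponding number for $\mathcal{B}_V$. We have shown that the rational function $\sum_e\epsilon_ec(\alpha+e)/c(\alpha)$ vanishes along the line through every $a\in\Omega\cap\Lambda_1$. These lines are dense in $\Omega$, so the function is zero, and Lemma \ref{lemShifts} gives $\epsilon_0=0$. Since $(\mathrm{Id},0)\in\mathcal{B}_W$, there is a permutation matrix $P$ with $(P,0)\in\mathcal{B}_V$. By Lemma \ref{lemBranches}(i),
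$$F_W(\alpha)=F_V(P\alpha)\qquad\text{for all }\alpha\in\Lambda_1.$$

By linear independence, the two sides consist of the same homomorphisms with the same weights. The identity therefore survives when every homomorphism is replaced by its modulus. Doing this and taking square roots, we get
$$\sum_{p\text{ regular}}\MP_W(\{p\})\,|\hat p^{\,\alpha}|=\sum_{p\text{ regular}}\MP_V(\{p\})\,|\hat p^{\,P\alpha}|$$
on $\Lambda_1$. As $\Lambda_1$ has finite index in $\Z^\cC$, the homomorphism $\alpha\mapsto|\hat p^{\,\alpha}|$ on $\Lambda_1$ determines the vector $(|\hat p(\chi)|)_{\chi\in\cC}$. A last application of linear independence proves the proposition.
\end{proof}

\subsection{Recovering the Phases}

An \emph{integral exponential sum} on $E$, or on $E\times E$, is a finite sum $\xi\mapsto\sum_va_ve^{\langle v,\xi\rangle}$, where the $a_v$ are complex numbers and the $v$ are integer vectors. After denominators are cleared, any polynomial equation in $p_\ell$, or in $(p_\ell,p_{\ell'})$, becomes the vanishing of such a sum. For a subgroup $L$ of $E$ or of $E\times E$, let $L^{\mathrm{rat}}$ be the smallest real subspace that contains $L$ and is defined by linear equations with rational coefficients.

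\begin{lemma}
\label{lemHull}
An integral exponential sum that vanishes on $\xi_0+L$ vanishes on $\xi_0+L^{\mathrm{rat}}$.
\end{lemma}
\begin{proof}
Group the terms according to the restriction of $e^{\langle v,\cdot\rangle}$ to $L$. By linear independence, each group sums to zero at $\xi_0$. If $v$ and $v'$ are in the same group, then $v-v'$ is an integer vector orthogonal to $L$, and hence to $L^{\mathrm{rat}}$. So each group sums to zero on $\xi_0+L^{\mathrm{rat}}$.
\end{proof}

\begin{lemma}
\label{lemFree}
If $W$ is a nondegenerate positive symmetric DMC, then $W^{+^m}$ is free for infinitely many $m$.
\end{lemma}
\begin{proof}
Let $S=\supp(\mu_W)$, let $S_K$ be the set of sums of $K$ elements of $S$, and let $L$ be the group generated by $S$. Nondegeneracy means that $L^{\mathrm{rat}}=E$. By \eqref{eqPlus}, the atoms of $W^{+^m}$ are the $p_\ell$ with $\ell\in S_{2^m}$.

The $q$ translates of any $\ell\in S$ belong to $S$ and sum to zero. Hence $S_K\subset S_{K+q}$, and every element of $L$ is a sum of elements of $S$. Let $\mathcal{K}$ be an infinite set of powers of two that are congruent modulo $q$. The sets $S_K$, $K\in\mathcal{K}$, increase with $K$. Their union $S_\infty$ contains a coset of the group $\{q\ell:\ell\in L\}$.

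By Lemma \ref{lemHull}, a polynomial in $(\hat p_\ell(\chi))_{\chi\in\cC}$ that vanishes for all $\ell\in S_\infty$ vanishes on the whole interior of $\Delta_G$. It is then the zero polynomial, because the $\hat p(\chi)$ are complex affine coordinates on the hyperplane $\sum_xp(x)=1$. In particular, $S_\infty$ contains a point $\ell_0$ for which $p_{\ell_0}$ is regular.

For $K\in\mathcal{K}$, let $R_K$ be the group of those $\gamma\in\Z^\cC$ for which $\hat p_\ell^{\,\gamma}$ is constant over the $\ell\in S_K$ with $p_\ell$ regular. These groups decrease with $K$, so it suffices to show that one of them is trivial. Suppose that none is. Then their rational spans stabilize at a nonzero space, in which we choose an integer vector $\gamma\neq0$. Some positive multiple of $\gamma$ lies in each $R_K$. So for every $\ell\in S_\infty$ with $p_\ell$ regular, the ratio $\hat p_\ell^{\,\gamma}/\hat p_{\ell_0}^{\,\gamma}$ is a root of unity.

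These ratios belong to the field generated by the transition probabilities of $W$ and the $q$th roots of unity. A finitely generated field contains only finitely many roots of unity. After replacing $\gamma$ by a multiple, we may thus assume that $\hat p_\ell^{\,\gamma}$ equals a constant $\kappa$ for all these $\ell$. Write $\gamma=\gamma^+-\gamma^-$ with $\gamma^\pm\in\N^\cC$. The nonzero polynomial $(z^{\gamma^+}-\kappa z^{\gamma^-})\prod_\chi z_\chi$ then vanishes at $(\hat p_\ell(\chi))_{\chi\in\cC}$ for every $\ell\in S_\infty$, which is a contradiction.
\end{proof}

An \emph{affine bijection} of $G$ is a map $x\mapsto\phi(x)+u$ with $\phi\in\Aut(G)$ and $u\in G$. Composing a distribution with such a map does not change its $\sim$-class. Inside a finitely generated group, the converse is generically true.

\begin{lemma}
\label{lemPhases}
Let $\Gamma$ be a finitely generated subgroup of $E$. There are finitely many hyperplanes $\{\ell:\langle v_i,\ell\rangle=\kappa_i\}$, with $v_i\in E\cap\Z^G$ nonzero and $\kappa_i\in\R$, such that the following holds for every $\ell\in\Gamma$ outside them: $p_\ell$ is regular, and every $\ell'\in\Gamma$ with $p_{\ell'}\sim p_\ell$ is the composition of $\ell$ with an affine bijection of $G$.
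\end{lemma}
\begin{proof}
By Proposition \ref{propLaurent}, the set of $\ell\in\Gamma$ with $\prod_\chi\hat p_\ell(\chi)=0$ is a finite union of cosets $\ell_0+L$. The product does not vanish identically on $E$, so $L^{\mathrm{rat}}\neq E$ by Lemma \ref{lemHull}. Each of these cosets thus lies in a hyperplane of the required form.

Next, fix a permutation $\pi$ of $\cC$, and consider the system
\begin{equation}
\label{eqHomometric}
|\hat p_{\ell'}(\chi)|^2=|\hat p_\ell(\pi\chi)|^2,\qquad\chi\in\cC.
\end{equation}
Its solutions $(\ell,\ell')\in\Gamma^2$ form a finite union of cosets $\xi_0+L$, and the system holds on each $\xi_0+L^{\mathrm{rat}}$. If the first projection of $L^{\mathrm{rat}}$ is not all of $E$, then the first projection of the coset lies in a hyperplane of the required form. Otherwise, through each point of the coset passes the graph of an affine map $\ell\mapsto T\ell+b$ from $E$ to $E$ along which \eqref{eqHomometric} holds. It remains to show that any such map is the composition with an affine bijection of $G$.

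Let $Q(\ell)=\sum_xp_\ell(x)^2$. By Parseval's identity, $Q(T\ell+b)=Q(\ell)$ for all $\ell\in E$. The function $Q$ attains its minimum only at $0$, so $b=0$. Since
$$Q(\ell)=\frac1q+\frac{\|\ell\|^2}{q^2}+O(\|\ell\|^3),$$
the map $T$ is orthogonal. As $t\to\infty$, $1/Q(t\ell)$ tends to the number of maximal coordinates of $\ell$, so $T$ preserves this number. The vectors with exactly $q-1$ maximal coordinates are the positive multiples of the vectors $\frac1q-\mathbf{1}_{\{x\}}$, $x\in G$. These $q$ vectors have equal norms, so $T$ permutes them. They span $E$, hence $T\ell=\ell\circ\sigma^{-1}$ for a permutation $\sigma$ of $G$.

Now \eqref{eqHomometric} says that
$$\Big|\sum_xp(x)\chi(\sigma(x))\Big|^2=\Big|\sum_xp(x)(\pi\chi)(x)\Big|^2$$
for all positive $p$. So the families $(\chi(\sigma(x)))_x$ and $((\pi\chi)(x))_x$ of vectors in the plane have the same Gram matrix, and they differ by a rotation or a reflection. It follows that $x\mapsto\chi(\sigma(x)-\sigma(0))$ is either $\pi\chi$ or its conjugate. In particular, it is a character for every $\chi$. Since characters separate points, $x\mapsto\sigma(x)-\sigma(0)$ is an automorphism of $G$.
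\end{proof}

\subsection{The Main Theorem}

\begin{theorem}
\label{theMain}
Let $G$ be a finite Abelian group. Let $W$ and $V$ be positive symmetric DMCs with input alphabet $G$ and any finite output alphabets, and suppose that $W$ is nondegenerate. The following are equivalent:
\begin{enumerate}
\item[(a)] $|H_\infty(W)|=|H_\infty(V)|$ almost surely.
\item[(b)] $I(W^s)=I(V^s)$ for every word $s=+^m-^n$, $m,n\geq0$.
\item[(c)] $V\equiv W_\phi$ for some $\phi\in\Aut(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We saw in Section \ref{secLimit} that (c) implies (a), and (a) implies (b) by \eqref{eqFinite}. Assume (b). If $q=2$, then (c) follows from Lemma \ref{lemBinaryMoments}, so let $q\geq3$.

Let $\Gamma$ be the group generated by the supports of all the measures $\mu_{W_\phi}$ and $\mu_{V_\phi}$, $\phi\in\Aut(G)$. It is invariant under composition with affine bijections. Let $\{\langle v_i,\ell\rangle=\kappa_i\}$, $1\leq i\leq h$, be the hyperplanes given by Lemma \ref{lemPhases}.

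Let $K=2^m$ be such that $W^{+^m}$ is free. By Lemma \ref{lemFree}, there are infinitely many such $K$. By (b), Proposition \ref{propModuli} applies to the positive DMCs $W^{+^m}$ and $V^{+^m}$. Take $\ell\in\Gamma$ outside the hyperplanes, and let $O$ be its orbit under the affine bijections. Then $p_\ell$ is regular and $O=\{\ell'\in\Gamma:p_{\ell'}\sim p_\ell\}$. The last factor in \eqref{eqMu} is constant on $O$, so Proposition \ref{propModuli} and \eqref{eqPlus} give
$$\mu_W^{\ast K}(O)=\mu_V^{\ast K}(O).$$
Since $W$ is symmetric,
$$\sum_{\phi\in\Aut(G)}\mu_{W_\phi}^{\ast K}(\{\ell\})=\frac{|\Aut(G)|}{|O|}\,\mu_W^{\ast K}(O),$$
and the same holds for $V$. We conclude that the signed measure
$$\nu_K=\sum_{\phi\in\Aut(G)}\big(\mu_{W_\phi}^{\ast K}-\mu_{V_\phi}^{\ast K}\big)$$
is supported on the $h$ hyperplanes, which do not depend on $K$.

For a positive DMC $U$ and $t\in E$, let
$$Z_U(t)=\int e^{\langle t,\ell\rangle}\,d\mu_U(\ell)>0.$$
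The operator $\mathcal{D}=\prod_{i=1}^h(\partial_{v_i}-\kappa_i)$ annihilates the Laplace transform of $\nu_K$. Hence
\begin{equation}
\label{eqLaplace}
\sum_{\phi\in\Aut(G)}\Big(\mathcal{D}\big(Z_{W_\phi}^K\big)-\mathcal{D}\big(Z_{V_\phi}^K\big)\Big)=0
\end{equation}
for infinitely many $K$.

For any smooth positive function $Z$, we have $\mathcal{D}(Z^K)(t)=Z(t)^KP_Z(K,t)$, where $P_Z$ is a polynomial in $K$ whose coefficient of $K^h$ is $\prod_i\partial_{v_i}\log Z(t)$. By nondegeneracy, none of the analytic functions
$$\partial_{v_i}Z_W(t)=\int\langle v_i,\ell\rangle e^{\langle t,\ell\rangle}\,d\mu_W(\ell)$$
vanishes identically. We can therefore fix a point $t$ at which none of them vanishes, and at which any two distinct functions among the $Z_{W_\phi}$ and $Z_{V_\phi}$ take distinct values.

Evaluate \eqref{eqLaplace} at $t$ and merge equal functions. The left side becomes a sum of $K$th powers of distinct positive numbers, with coefficients that are polynomials in $K$. As it vanishes for infinitely many $K$, all these polynomials are zero. The coefficient of $Z_W(t)^K$ is the nonzero polynomial $P_{Z_W}(K,t)$ multiplied by
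$$|\{\phi:Z_{W_\phi}=Z_W\}|-|\{\phi:Z_{V_\phi}=Z_W\}|.$$
The first set contains the identity, so $Z_{V_\phi}=Z_W$ for some $\phi$. Therefore $\mu_{V_\phi}=\mu_W$, and $V\equiv W_{\phi^{-1}}$.
\end{proof}

\begin{corollary}
\label{corPrime}
Let $q$ be prime, and let $W$ and $V$ be positive symmetric DMCs. Then $H_\infty(W)=H_\infty(V)$ almost surely if and only if $V\equiv W_\phi$, where $\phi$ is the multiplication by a nonzero element of $\Z_q$.
\end{corollary}
\begin{proof}
If $I(W)>0$, apply Lemma \ref{lemPrime} and Theorem \ref{theMain}. If $I(W)=0$, each of the two conditions says that $I(V)=0$.
\end{proof}

\begin{corollary}
\label{corCoding}
Let $W$ and $V$ be symmetric channels with $I(W)=I(V)$, such that $V\not\equiv W_\phi$ for every $\phi\in\Aut(G)$. Assume one of the following:
\begin{itemize}
\item $q=2$;
\item $q$ is prime, and $W$ and $V$ are positive DMCs;
\item $W$ and $V$ are positive DMCs, and $W$ is nondegenerate.
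\end{itemize}
Then $\dpol(W,V)>0$. Every sequence of polar codes with lengths tending to infinity and vanishing SC block error probability on both channels has asymptotic rate at most $I(W)-\frac12\dpol(W,V)$.
\end{corollary}
\begin{proof}
Combine Proposition \ref{propCoding} with Theorem \ref{theBinary}, Corollary \ref{corPrime} or Theorem \ref{theMain}, respectively.
\end{proof}

On compact families of positive DMCs with a prime number of inputs, the rate loss is at least a power of the noisiness distance.

\begin{corollary}
\label{corStable}
Fix a prime $q$, a finite output alphabet $\mathcal{Y}$ and $\eta>0$. There are constants $C_1,C_2>0$ such that
$$\dpol(W,V)\geq C_1\min_{\phi\in\Aut(G)}d^{(o)}_{G,\ast}\big(\overline W_\phi,\overline V\big)^{C_2}$$
for all DMCs $W$ and $V$ with output alphabet $\mathcal{Y}$ whose transition probabilities are at least $\eta$.
\end{corollary}
\begin{proof}
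Let $\mathcal{P}_\eta$ be the compact polytope of such pairs $(W,V)$. The functions $g_s=I(W^s)-I(V^s)$ are real analytic near $\mathcal{P}_{\eta/2}$. The ring of germs of real analytic functions on a compact polytope is Noetherian \cite{Frisch}. So finitely many words $s$ suffice to define the common zero set $\mathcal{Z}\subset\mathcal{P}_{\eta/2}$ of all the $g_s$. Let $g$ be the sum of the corresponding $g_s^2$.

By the {\L}ojasiewicz inequality (see \cite{BierstoneMilman}), $g$ is bounded below on $\mathcal{P}_\eta$ by a constant times a power of the Euclidean distance to $\mathcal{Z}$. By \eqref{eqFinite}, $g$ is at most a constant times $\dpol(W,V)^2$. Finally, $\min_\phi d^{(o)}_{G,\ast}(\overline W_\phi,\overline V)$ is a Lipschitz function of $(W,V)$, since guessing probabilities are uniformly Lipschitz in the transition probabilities. It vanishes on $\mathcal{Z}$ by Corollary \ref{corPrime}, applied to $\overline W$ and $\overline V$.
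\end{proof}

\section{Discussion}
\label{secDiscussion}

Nondegeneracy cannot be removed from Theorem \ref{theMain}. Let $G=\Z_2\times\Z_4$, and fix a binary symmetric channel with crossover probability in $(0,\frac12)$. On input $(x_1,x_2)$, let $W$ send $x_1$ through this channel, and let $V$ send $x_2\bmod2$. Then $I(W^s)=I(V^s)$ for all $s$. However, the inputs that cannot be distinguished from $0$ form a cyclic group for $W$ and a noncyclic one for $V$, so no automorphism relates the two channels.

If zero transition probabilities are allowed, even the subgroup $H_\infty$ may fail to determine the channel up to automorphism. Let $G=\Z_7^2$, and let $\mathcal{L}$ be a set of four lines through the origin. Consider the channel that chooses $H\in\mathcal{L}$ uniformly and outputs $(H,x+H)$. The two transformations replace $H$ by the sum and by the intersection of two independent copies. The four lines always keep equal probabilities, and the probabilities of $\{0\}$ and $G$ do not depend on $\mathcal{L}$. So $H_\infty$ is either $\{0\}$ or $G$, and it is the same for every $\mathcal{L}$. But the sets of slopes $\{0,1,\infty,2\}$ and $\{0,1,\infty,3\}$ have cross-ratios $\{2,4,6\}$ and $\{3,5\}$, respectively, so no automorphism maps one to the other.

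The plus transformation is needed in Theorem \ref{theMain}, and the prefix statement of Theorem \ref{theBinary} does not extend to $\Z_3$. Indeed, for an additive-noise channel $W$ over $\Z_3$ with noise distribution $p$, the channel $W^-$ depends only on $\sum_xp(x)^2$.

Theorem \ref{theBinary} with the empty prefix holds for every polarizing binary linear kernel \cite{KSU}. Write the inputs $U_1,U_2,\ldots$ of the kernel as linear forms in the channel inputs. Let $i$ be the first index for which $U_1,\ldots,U_i$ do not span the same space as $i$ of the channel inputs. Such an index exists, since otherwise every synthetic channel would be equivalent to $W$. Given $U_1,\ldots,U_{i-1}$, the bit $U_i$ is a known constant plus the sum of $w\geq2$ of the remaining channel inputs. So the $i$th synthetic channel has moments $m_k(W)^w$, and Lemma \ref{lemBinaryMoments} applies with $w^n$ in place of $2^n$.

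For odd primes, we do not know whether Corollary \ref{corPrime} remains true for DMCs with zero transition probabilities, or for channels with continuous outputs. Our proof uses positivity for the series in Lemma \ref{lemLevels} and for the logarithmic coordinates, and it uses finite output alphabets to apply Laurent's theorem. The constants in Corollary \ref{corStable} are not explicit.

\begin{thebibliography}{99}

\bibitem{Arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{SasogluTelAri}
E.~\c{S}a\c{s}o\u{g}lu, E.~Telatar, and E.~Ar{\i}kan, ``Polarization for arbitrary discrete memoryless channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2009.

\bibitem{ParkBarg}
W.~Park and A.~Barg, ``Polar codes for $q$-ary channels, $q=2^r$,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, 2013.

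\bibitem{SahebiPradhan}
A.~G. Sahebi and S.~S. Pradhan, ``Multilevel polarization of polar codes over arbitrary discrete memoryless channels,'' arXiv:1107.1535, 2011.

\bibitem{NasserTelatar}
R.~Nasser and E.~Telatar, ``Polar codes for arbitrary DMCs and arbitrary MACs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.

\bibitem{NasserConv}
R.~Nasser, ``On the convergence of the polarization process in the noisiness/weak-$\ast$ topology,'' arXiv:1810.10821, 2018.

\bibitem{HKU}
S.~H. Hassani, S.~B. Korada, and R.~Urbanke, ``The compound capacity of polar codes,'' in \emph{Proc. 47th Allerton Conf.}, 2009.

\bibitem{SutterRenes}
D.~Sutter and J.~M. Renes, ``Universal polar codes for more capable and less noisy channels and sources,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bib
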